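# Higher-Order Langevin Dynamics with Non-Smooth Priors: Order Three Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent particle method for maximum marginal likelihood estimation runs a third-order Langevin diffusion on a Moreau–Yosida smoothing of a non-smooth posterior. We ask what happens when the smoothing is removed. The curvature of the target then diverges, and convergence bounds based on the Hessian degenerate. We prove that the third-order diffusion keeps a positive convergence rate. Its $L^2$ relaxation time obeys a dimension-free bound in which the squared Lipschitz constant of the non-smooth term replaces its curvature. The bound is optimal in all parameters up to a universal factor. Order three is the last order with a polynomial bound: from order four on, the relaxation time for an $\ell_1$ prior becomes at least exponential in the square of the prior's weight. We also show that the linearisation of the coupled optimiser–sampler system is exponentially stable, uniformly in the smoothing.

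## 1 Introduction

Total-variation and $\ell_1$ priors are not differentiable. Langevin methods commonly replace them by a Moreau–Yosida envelope with a small parameter $\lambda$ (Durmus et al., 2018), and so do particle methods for maximum marginal likelihood estimation (MMLE) (Encinar et al., 2025). Zhang and Akyildiz (2026) combine this device with the third-order Langevin diffusion of Mou et al. (2021). Their method, HOL-MYPGD, improves on its overdamped counterpart in image deblurring.

The smoothing bias disappears as $\lambda\to0$, but the envelope has curvature $1/\lambda$ near the kinks of the prior. Large positive curvature does not slow the overdamped or underdamped diffusion. It does slow the third-order diffusion, whose noise is filtered before it reaches the velocity. A Gaussian mode of curvature $1/\lambda$ needs time of order $1/\lambda$ to relax. At $\lambda=0$, a particle can even rest on a kink for as long as the filtered noise stays below the slope of the prior. It is therefore natural to ask whether higher-order samplers survive the removal of the smoothing, and how the answer depends on the order.

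Our contributions are the following.

**(C1)** We bound the relaxation time of the third-order diffusion for potentials $f+g$, where $f$ is $L$-smooth and $g$ is $K$-Lipschitz. The bound holds for every choice of sampler parameters. It depends on $L+K^2$ and on the Poincaré constant, and not on the curvature of $g$ or on the dimension. We prove a matching lower bound.

**(C2)** We show that no polynomial bound of this kind holds at any order $n\ge4$. For the potential $k|x|$ and vanishing smoothing, the relaxation time is of order $k^2$ at order three and at least $e^{ck^2}$ at every higher order.

**(C3)** We show that joint contractivity can certify at most a rate $O(\lambda)$ for HOL-MYPGD, whereas its linearised mean-field dynamics converges at a rate independent of $\lambda$.

Section 2 describes the problem and earlier work, and Section 3 defines the dynamics. Section 4 states the main results, and Section 5 applies them to HOL-MYPGD. The proofs are in the appendix.

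### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, summed over components. For matrices and operators, $\|\cdot\|$ is the operator norm. A Markov semigroup $P_t$ with invariant law $\mu$ has relaxation time
$$t_{\rm rel}=\inf\{t\ge0:\ \|P_t-\mu\|_{L^2(\mu)\to L^2(\mu)}\le e^{-1}\}.$$
Unless stated otherwise, $C$ is a universal constant that may change from line to line.

## 2 Background

### 2.1 MMLE with a Smoothed Prior

In the deblurring problem, an image $x\in\mathbb R^d$, $d\ge2$, has posterior $\pi_\theta\propto e^{-E_\theta}$ with
$$E_\theta(x)=\frac{|y-Ax|^2}{2\sigma^2}+e^\theta\,\mathrm{TV}(x).$$
Here $A$ is a blur that preserves constant images, and $\mathrm{TV}$ is the anisotropic total variation on the pixel grid. The parameter $\theta$ is driven by the average of $F(\theta,x)=e^\theta\mathrm{TV}(x)-d$.

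The envelope of a convex function $g$ is $g^\lambda(x)=\min_{x'}\{g(x')+|x-x'|^2/2\lambda\}$, and the minimiser is denoted by $\mathrm{prox}(x)$. The envelope is convex and has a $\lambda^{-1}$-Lipschitz gradient. If $g$ is $K$-Lipschitz, then
$$|\nabla g^\lambda|\le K,\qquad |x-\mathrm{prox}(x)|\le\lambda K,\qquad 0\le g-g^\lambda\le\lambda K^2/2. \tag{1}$$
We write $E^\lambda_\theta$ and $\pi^\lambda_\theta$ when $e^\theta\mathrm{TV}$ is replaced by its envelope.

### 2.2 Related Work

The third-order diffusion is the simplest Markovian generalised Langevin equation. Ottobre and Pavliotis (2011) proved its hypocoercivity. The result closest to Theorem 1 is that of Pavliotis et al. (2021). In the notation of (2) below, they obtain the $L^2$ rate $c\min\{\alpha/\gamma^2,\gamma^2/\alpha,\alpha\gamma^2\}$, where $c$ depends on $\sup|E''|$ and on the Poincaré constant. These three regimes reappear in our bound, and what is new is the dependence on the potential. Contraction estimates at order three and above are given by Mou et al. (2021), Monmarché (2023) and Dang et al. (2025). All of these works use an upper bound on the Hessian.

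Brigati et al. (2024) bound the third-order relaxation time from below by viewing the process as a lift, and note that their framework for upper bounds does not cover it. The recent preprint arXiv:2612.10950 also studies quantitative convergence of third-order samplers. We have not compared its hypotheses with ours, and we claim no priority for the smooth case $K=0$.

For the underdamped diffusion with a convex potential, rates that depend only on the friction and the Poincaré constant are known (Cao et al., 2023; Fan et al., 2026). Our Lemma A.2 is a frequency-domain form of the space-time Poincaré inequality of Albritton et al. (2024) and Cao et al. (2023). Our Lemma A.1 is a global, dimension-free estimate of the kind proved locally for sums of squares by Rothschild and Stein (1976).

Theorem 2 uses an $H_{-1}$ estimate in the manner of Kipnis and Varadhan (1986). Theorem 3 uses the classical idea of an adiabatic invariant (Arnold et al., 2006). Hairer and Mattingly (2009) showed that fast oscillations can decouple from a heat bath in oscillator chains at high energy. Here a similar mechanism acts at low energy.

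## 3 Higher-Order Proximal Dynamics

For a potential $E$ on $\mathbb R^d$ and $\alpha,\gamma>0$, the third-order diffusion is
$$\begin{aligned}
\mathrm dX_t&=U_t\,\mathrm dt,\\
\mathrm dU_t&=(-\nabla E(X_t)+\gamma V_t)\,\mathrm dt,\\
\mathrm dV_t&=(-\gamma U_t-\alpha V_t)\,\mathrm dt+\sqrt{2\alpha}\,\mathrm dB_t .
\end{aligned}\tag{2}$$
At order $n\ge4$, we fix $\gamma_1,\dots,\gamma_{n-2}>0$ and replace $\gamma V_t$ in the second equation by $\gamma_1V^1_t$. With $V^0=U$, the third equation is replaced by
$$\begin{aligned}
\mathrm dV^j_t&=(-\gamma_jV^{j-1}_t+\gamma_{j+1}V^{j+1}_t)\,\mathrm dt,\qquad 1\le j\le n-3,\\
\mathrm dV^{n-2}_t&=(-\gamma_{n-2}V^{n-3}_t-\alpha V^{n-2}_t)\,\mathrm dt+\sqrt{2\alpha}\,\mathrm dB_t .
\end{aligned}\tag{3}$$
In each case the invariant law $\mu$ is the product of $\pi\propto e^{-E}$ with standard Gaussians.

The mean-field form of HOL-MYPGD runs (2) with $E=E^\lambda_{\theta_t}$, where
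$$\dot\theta_t=-\mathbb E[F(\theta_t,X_t)]. \tag{4}$$
The convergence theory of Zhang and Akyildiz (2026) rests on twisted joint strong monotonicity, their Assumption A3. This condition cannot hold uniformly in $\lambda$.

**Proposition 1.** *If mean-field HOL-MYPGD satisfies twisted joint strong monotonicity with rate $\rho$, for any choice of metrics, then $\rho\le\alpha\gamma^2\lambda/2$.*

The proof is in Appendix B.1.

## 4 Analysis

We first study the sampler at a fixed parameter, under two assumptions.

**A1.** *$E=f+g$, where $f$ and $g$ have globally Lipschitz gradients, $\nabla f$ is $L$-Lipschitz, and $|\nabla g|\le K$.*

The Lipschitz constant of $\nabla g$ only makes (2) well posed. It enters none of our bounds. By (1), the envelopes of a Lipschitz prior satisfy A1 with the same $K$ for all $\lambda$.

**A2.** *$E$ is convex, $e^{-E}$ is integrable, and $m>0$ satisfies $m\operatorname{Var}_\pi(\xi)\le\int|\nabla\xi|^2\,\mathrm d\pi$ for all $\xi\in C_c^\infty(\mathbb R^d)$.*

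**Theorem 1 (Relaxation without a curvature bound).** *Let A1 and A2 hold, and set*
$$\tau=\frac{\gamma^2}{\alpha m}+\frac{\alpha}{\gamma^2}+\frac{L+K^2}{\alpha\gamma^2}.$$
*For all $\alpha,\gamma>0$ and $t\ge0$, the semigroup of (2) satisfies*
$$\|P_t-\mu\|\le5\,e^{-t/(C\tau)}.$$
*In particular, $t_{\rm rel}\le C\tau$.*

The proof is in Appendix A.1. Commutator arguments for (2) usually differentiate the whole force, which is how the Hessian enters. We take commutators only with the transport generated by $f$, and prove a maximal regularity estimate that gains one full derivative in the velocity. The rough term $\nabla g\cdot\nabla_u$ costs exactly one such derivative, so it can be absorbed using only $|\nabla g|\le K$.

**Remark 1.** Uniformity in the smoothing does not depend on convexity. If convexity is dropped from A2, Theorem 1 holds with $\tau$ multiplied by $((L+K^2)/m)^4$. See the end of Appendix A.1. ⋄

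None of the terms in $\tau$ can be improved.

**Theorem 2 (Lower bounds).** *Let A1 and A2 hold, and let $\Sigma$ be the covariance of $\pi$. Then (2) satisfies*
$$t_{\rm rel}\ge\frac13\max\Big\{\frac{\gamma^2\|\Sigma\|}{\alpha},\ \frac{\alpha}{\gamma^2},\ \frac{d}{\alpha\gamma^2\operatorname{tr}\Sigma}\Big\}.$$
*Moreover, let $0<m\le L$, $K\ge0$ and $\lambda K^2\le1$. The potential*
$$E(x_1,x_2)=\tfrac m2x_1^2+\tfrac L2x_2^2+(K|\cdot|)^\lambda(x_2)$$
*satisfies A1 and A2, and has $t_{\rm rel}\ge\tau/21$ for all $\alpha,\gamma>0$.*

The proof is in Appendix A.2. With one more auxiliary variable, the polynomial dependence on the prior is lost.

**Theorem 3 (Exponential slowdown from order four).** *Let $n\ge4$ and $E^\lambda=f+(k\|\cdot\|_{\ell_1})^\lambda$, where $f\in C^2(\mathbb R^d)$ is bounded below and has bounded Hessian. Suppose that $\kappa:=k-\max_i|\partial_if(0)|>0$. For every $t\ge0$, the order-$n$ semigroup satisfies*
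$$\liminf_{\lambda\to0}\|P^\lambda_t-\mu^\lambda\|\ge1-d\,(1+\gamma_2t)\,e^{-\kappa^2/(2\gamma_1^2)}.$$
*Consequently,*
$$\liminf_{\lambda\to0}t_{\rm rel}\ge\frac1{\gamma_2}\Big(\frac{e^{\kappa^2/(2\gamma_1^2)}}{2d}-1\Big).$$

The proof is in Appendix A.3. A particle close to a kink oscillates rapidly across it. From order four on, the random force $\gamma_1V^1$ is continuously differentiable in time. The action of the oscillation is then almost conserved until that force overcomes the slope of the prior. No energy barrier is needed, since the theorem applies to strongly convex potentials.

For the one-dimensional potential $(k|\cdot|)^\lambda$ with $\lambda k^2\le1$, both $\Sigma$ and $1/m$ are of order $k^{-2}$. This follows from (1) by comparison with the Laplace law. Fixing the sampler parameters, letting $\lambda\to0$ and taking $k$ large gives the following picture.

| Order | Relaxation time | Source |
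|---|---|---|
| $2$ | $O(1)$ | known, see Section 2.2 |
| $3$ | $\Theta(k^2)$ | Theorems 1 and 2 |
| $n\ge4$ | $\Omega\big(e^{k^2/(2\gamma_1^2)}\big)$ | Theorem 3 |

The dependence on $k$ matters in MMLE because the weight $k=e^\theta$ is being estimated, and so is unknown when the sampler is tuned.

## 5 Consequences for HOL-MYPGD

Each pixel belongs to at most four edges, so $E^\lambda_\theta$ satisfies A1 with
$$L=\|A\|^2/\sigma^2,\qquad K=4e^\theta\sqrt d .$$
The posterior $\pi_\theta$ is proper and log-concave, and hence satisfies a Poincaré inequality with some constant $m_\theta>0$ (Bobkov, 1999). By (1) and bounded perturbation, A2 holds with $m=e^{-1/2}m_\theta$ whenever $\lambda K^2\le1$. Theorem 1 therefore gives the frozen sampler a single convergence rate for all such $\lambda$, locally uniformly in $\theta$.

This uniformity passes to the linearisation of the coupled system. Let $\Gamma_\lambda(\theta)=\int F(\theta,x)\,\pi^\lambda_\theta(\mathrm dx)$, with $\Gamma_0$ the unsmoothed version. Each zero $\theta_\lambda$ of $\Gamma_\lambda$ gives a stationary solution of HOL-MYPGD. Write $\theta_t=\theta_\lambda+\delta_t$, and write the law of the sampler as $(1+\varphi_t)\mu^\lambda_{\theta_t}$. The linearisation of (2) and (4) is
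$$\dot\delta=-\Gamma_\lambda'(\theta_\lambda)\,\delta-\langle\bar F,\varphi\rangle,\qquad \dot\varphi=\mathcal L^*\varphi+\dot\delta\,\bar E. \tag{5}$$
Here $\mathcal L$ is the generator of the sampler at $\theta_\lambda$, and $\varphi\in L^2(\mu^\lambda_{\theta_\lambda})$ has mean zero. The functions $\bar F$ and $\bar E$ are the centred versions of $F$ and $\partial_\theta E^\lambda_\theta$ at $\theta_\lambda$. They differ because HOL-MYPGD smooths the sampler but not the parameter gradient.

**Theorem 4 (Uniform linear stability).** *Suppose that $\Gamma_0(\theta_\star)=0$ and $\Gamma_0'(\theta_\star)>0$, and fix any $\alpha,\gamma>0$. There are $\lambda_0,c_0,C_0>0$ and zeros $\theta_\lambda\to\theta_\star$ of $\Gamma_\lambda$ such that, for all $\lambda<\lambda_0$, every solution of (5) satisfies*
$$|\delta_t|+\|\varphi_t\|\le C_0e^{-c_0t}\big(|\delta_0|+\|\varphi_0\|\big).$$

The proof is in Appendix B.2.

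## 6 Conclusion

For the third-order Langevin diffusion, a $K$-Lipschitz term in the potential costs as much, in the worst case, as a smooth term of curvature $K^2$. This remains true however sharp its kinks are. The sampler in HOL-MYPGD therefore tolerates vanishing smoothing, although contraction arguments cannot show it. At any higher order, the cost of a kink becomes at least exponential.

### 6.1 Limitations and Future Work

All results are in continuous time, and an integrator may still need a step size that depends on $\lambda$. Theorem 4 concerns the linearised mean-field system only. For total variation, $K^2$ is proportional to the number of pixels. Theorem 1 then improves on the curvature $1/\lambda$ only when $\lambda K^2<1$, which is also the range where (1) controls the bias. A bound that exploits the locality of the prior remains open. Theorem 3 concerns $\ell_1$ priors and worst-case initial laws, concentrated near the kink. It does not imply that typical time averages converge slowly, and we do not prove a matching upper bound.

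# Appendix

Symbols introduced in a subsection are local to it unless referred to explicitly. Standard facts about Poincaré inequalities and reversible diffusion operators can be found in Bakry et al. (2014).

## A Proofs of main results

### A.1 Proof of Theorem 1

**Reduction to smooth potentials.** Convolve $f$ and $g$ with an even, compactly supported mollifier. This preserves $L$, $K$ and the convexity of $E$. Since $\nabla E$ is Lipschitz, the mollified potentials and their gradients converge uniformly. Hence the Poincaré constants converge, and so do the stationary covariances $\operatorname{Cov}_\mu(\varphi,P_t\psi)$ for bounded continuous $\varphi,\psi$. We may therefore assume that $f$ and $g$ are smooth, with bounded derivatives of every order at least two.

Let $\mathcal C$ be the class of smooth complex functions whose derivatives of all orders grow at most polynomially. The Poincaré inequality gives $\pi$ moments of all orders. The class $\mathcal C$ is dense, lies in the domain of the generator $\mathcal L$, and is preserved by $P_t$. It is thus a core.

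**Notation.** On $L^2(\pi\otimes\mathcal N(0,I))$, with variables $(x,u)$, let $a=\nabla_u$ and let $\Pi$ be integration in $u$. Put $\Pi^\perp=1-\Pi$ and $\|\varphi\|_1^2=\|\varphi\|^2+\|a\varphi\|^2$, and let $\|\cdot\|_{-1}$ be the dual norm. For a vector field $W$, write $a^*\cdot W=\sum_ia_i^*W_i$. Then
$$\|\Pi^\perp\varphi\|\le\|a\varphi\|,\qquad\|a^*\cdot W\|_{-1}\le\|W\|,\qquad\|a^*\cdot W\|\le\|W\|_1. \tag{6}$$
The last inequality holds because $[a_i,a_j^*]=\delta_{ij}$ gives $\|a^*\cdot W\|^2=\|W\|^2+\sum_{i,j}\langle a_jW_i,a_iW_j\rangle$.

Fix $\omega\in\mathbb R$ and define the skew-symmetric operator
$$T=u\cdot\nabla_x-\nabla E\cdot\nabla_u-i\omega .$$

Integration by parts gives $1=\operatorname{Cov}_\pi(x_1,\partial_1E)\le m^{-1/2}\|\partial_1E\|$. It also gives $\|\partial_1E\|^2=\pi(\partial_1^2f)+\pi(\partial_1g\,\partial_1E)\le L+K\|\partial_1E\|$. Therefore
$$\sqrt m\le\sqrt L+K\le M:=\sqrt L+200K. \tag{7}$$

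Multiplication by the square root of the density maps $L^2(\pi\otimes\mathcal N(0,I))$ unitarily onto $L^2(\mathrm dx\,\mathrm du)$. We call this the flat representation. In it, $T$ keeps the same expression, $a$ becomes $\nabla_u+u/2$, and elements of $\mathcal C$ become Schwartz functions. In the flat representation, define the skew-symmetric operator
$$S=M^{-1}(u\cdot\nabla_x-\nabla f\cdot\nabla_u-i\omega),$$
which does not involve $g$.

**Lemma A.1 (Decomposition).** *Every $\varphi\in L^2(\mathrm dx\,\mathrm du)$ can be written, as a distribution, in the form $\varphi=\psi+a^*\cdot w-Sh$, where $\psi\in L^2$ and*
$$\operatorname{Re}\langle\varphi,\psi\rangle\le\|\varphi\|^2-\tfrac12\|\Pi^\perp\varphi\|^2,\qquad\|w\|_1^2+\|Sw\|^2\le49\|\varphi\|^2,\qquad\|h\|_1\le10\|\varphi\|.$$

*Proof.* Let $D=[a,S]=M^{-1}(\nabla_x+\nabla f/2)$ and $H=M^{-2}\nabla^2f$, so that $\|H(x)\|\le1$. The components of $D$ commute with each other and with those of $a$ and $a^*$. Direct computation gives $[S,D]=Ha$ and $[D_i,D_j^*]=H_{ij}$. For $0<\varepsilon\le1$, consider the elliptic operator
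$$\mathcal A=1+a^*\cdot a-S^2+\varepsilon D^*\cdot D .$$
The commutation relations give
$$[\mathcal A,D]=-SHa-HaS-\varepsilon HD,\qquad[\mathcal A,a]=-a+2SD-Ha. \tag{8}$$

Let $\mathcal V$ be the closure of $C_c^\infty$ in the norm
$$\|\psi\|_{\mathcal V}^2=\|\psi\|_1^2+\|S\psi\|^2+\varepsilon\|D\psi\|^2 ,$$
and let $\mathcal V'$ be its dual, viewed as a space of distributions. We use the same symbols for the vector-valued spaces. Then $\|\cdot\|_{\mathcal V'}\le\|\cdot\|\le\|\cdot\|_{\mathcal V}$, and $\mathcal A:\mathcal V\to\mathcal V'$ is an isometric isomorphism. By duality and (6), each of $S$, $a$ and $Ha$ maps $L^2$ to $\mathcal V'$ with norm at most one. For $Ha$ this uses that $H$ does not depend on $u$.

*Step 1: if $W\in L^2$ and $\mathcal AW\in\mathcal V'$, then $W\in\mathcal V$.* After subtracting the solution in $\mathcal V$, it suffices to show that $W\in L^2$ and $\mathcal AW=0$ imply $W=0$. Such a $W$ is smooth by ellipticity. For real $\chi\in C_c^\infty$, testing against $\chi^2W$ gives
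$$\|\chi W\|_{\mathcal V}^2=\int|W|^2\Big(|\nabla_u\chi|^2+|[S,\chi]|^2+\varepsilon M^{-2}|\nabla_x\chi|^2\Big).$$
Take $\chi=\chi_0(\cdot/R)$, where $\chi_0=1$ on the unit ball. The coefficients of $S$ grow at most linearly, so the bracket is bounded uniformly in $R\ge1$. It vanishes on the ball of radius $R$. The right side therefore tends to zero as $R\to\infty$, and $W=0$.

*Step 2: $\|D\mathcal A^{-1}\|_{L^2\to L^2}\le2$.* Let $\psi\in\mathcal V$ and let $W$ be a test vector field. Since $D=aS-Sa$,
$$|\langle W,D\psi\rangle|\le\|W\|_1\|S\psi\|+\|SW\|\|a\psi\|\le\|W\|_{\mathcal V}\|\psi\|_{\mathcal V}.$$
Thus $D:\mathcal V\to\mathcal V'$ and $D\mathcal A^{-1}:\mathcal V'\to\mathcal V'$ have norm at most one. The same estimate applies to $SHa+HaS$, and $\varepsilon\|HD\psi\|\le\|\psi\|_{\mathcal V}$. So (8) gives $\|[\mathcal A,D]\psi\|_{\mathcal V'}\le2\|\psi\|_{\mathcal V}$.

Now let $\varphi\in\mathcal V$ and $\psi=\mathcal A^{-1}\varphi$. Then $D\psi\in L^2$ because $\varepsilon>0$, and $\mathcal AD\psi=D\varphi+[\mathcal A,D]\psi$. Step 1 gives
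$$\|D\psi\|_{\mathcal V}\le\|\varphi\|_{\mathcal V}+2\|\psi\|_{\mathcal V}\le3\|\varphi\|_{\mathcal V}.$$
Hence $D\mathcal A^{-1}:\mathcal V\to\mathcal V$ has norm at most three. The spaces $\mathcal V$ and $\mathcal V'$ carry the norms $\|\mathcal A^{\pm1/2}\cdot\|$ of the Friedrichs extension of $\mathcal A$. Complex interpolation at the midpoint therefore gives the bound $\sqrt3$ on $L^2$.

*Step 3: conclusion.* Given $\varphi\in L^2$, put $\psi=\mathcal A^{-1}\varphi$, $w=a\psi$ and $h=S\psi$. Then $\|\psi\|_{\mathcal V}\le\|\varphi\|$ and
$$\varphi=\psi+a^*\cdot w-Sh+\varepsilon D^*\cdot D\psi .$$
By (8), $\mathcal Aw=a\varphi-a\psi+2SD\psi-Ha\psi$. Steps 1 and 2 give $\|w\|_{\mathcal V}\le(1+1+4+1)\|\varphi\|$. Since $ah=Sw+D\psi$, we get $\|ah\|\le9\|\varphi\|$, and so $\|h\|_1\le10\|\varphi\|$. Finally, by (6),
$$\begin{aligned}
\langle\varphi,\psi\rangle=2\operatorname{Re}\langle\varphi,\psi\rangle-\|\psi\|_{\mathcal V}^2
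&\le2\operatorname{Re}\langle\varphi,\psi\rangle-\|\Pi\psi\|^2-2\|\Pi^\perp\psi\|^2\\
&\le\|\Pi\varphi\|^2+\tfrac12\|\Pi^\perp\varphi\|^2 .
\end{aligned}$$
All these bounds are uniform in $\varepsilon$, and $\varepsilon D^*\cdot D\psi\to0$ in distributions as $\varepsilon\to0$. Weak limits along a subsequence prove the lemma. ∎

The next lemma is in the original representation.

**Lemma A.2 (Velocity average).** *If $\varphi\in\mathcal C$ has mean zero, then*
$$\|\Pi\varphi\|\le\sqrt2\,\|\Pi^\perp\varphi\|+\sqrt{2/m}\,\|T\varphi\|_{-1}.$$

*Proof.* Let $\Lambda=-\Delta_x+\nabla E\cdot\nabla_x$. Take a function in $C_c^\infty(\mathbb R^d)$, subtract its $\pi$-mean, and call the result $\xi(x)$. Put $\eta=(\omega^2+\Lambda)\xi$. Then
$$T^2\xi=-\eta+r,\qquad r=(uu^\top-I):\nabla^2\xi-2i\omega\,u\cdot\nabla\xi,\qquad\Pi r=0.$$
Bochner's formula and convexity give $\|\nabla^2\xi\|\le\|\Lambda\xi\|$. Hence
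$$\|r\|^2=2\|\nabla^2\xi\|^2+4\omega^2\|\nabla\xi\|^2\le2\|\eta\|^2 .$$
The Poincaré inequality gives
$$\|T\xi\|_1^2=\omega^2\|\xi\|^2+2\|\nabla\xi\|^2\le2\langle\xi,\eta\rangle\le2\|\eta\|^2/m .$$
Now $\langle\Pi\varphi,\eta\rangle=\langle\Pi^\perp\varphi,r\rangle+\langle T\varphi,T\xi\rangle$. The functions $\eta$ are dense among mean-zero functions in $L^2(\pi)$, because $\Lambda$ is essentially self-adjoint on $C_c^\infty$ and has a spectral gap. Taking the supremum over $\|\eta\|\le1$ proves the claim. ∎

**Lemma A.3 (Key inequality).** *Let $\varphi\in\mathcal C$ have mean zero, and suppose that $a\varphi=Tp+q$ with $p,q\in\mathcal C^d$. Then*
$$\|\varphi\|\le C\Big((\sqrt L+K)\|p\|+\|q\|_{-1}+m^{-1/2}\|T\varphi\|_{-1}\Big).$$

*Proof.* We work in the flat representation, where $MS=T+\nabla g\cdot\nabla_u$. For a unit vector $\nu$, integration by parts in $u$ at fixed $x$ gives $\|\nu\cdot\nabla_uh\|^2\le\|\nu\cdot ah\|^2+\frac12\|h\|^2$. Consequently the skew-symmetric operator $\nabla g\cdot\nabla_u$ satisfies
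$$\|\nabla g\cdot\nabla_uh\|\le K\|h\|_1 .$$
Pairing the decomposition of Lemma A.1 with the Schwartz function $\varphi$ gives
$$\tfrac12\|\Pi^\perp\varphi\|^2\le|\langle a\varphi,w\rangle|+|\langle S\varphi,h\rangle| .$$
Since $\|Tw\|\le M\|Sw\|+K\|w\|_1$, the two terms obey
$$\begin{aligned}
|\langle a\varphi,w\rangle|&\le7\big((M+K)\|p\|+\|q\|_{-1}\big)\|\varphi\|,\\
|\langle S\varphi,h\rangle|&\le10M^{-1}\big(\|T\varphi\|_{-1}+K\|\varphi\|\big)\|\varphi\|.
\end{aligned}$$
Lemma A.2 gives $\|\varphi\|^2\le5\|\Pi^\perp\varphi\|^2+4m^{-1}\|T\varphi\|_{-1}^2$. Therefore
$$\|\varphi\|^2\le\Big(70(M+K)\|p\|+70\|q\|_{-1}+\frac{100}M\|T\varphi\|_{-1}\Big)\|\varphi\|+\frac{100K}M\|\varphi\|^2+\frac4m\|T\varphi\|_{-1}^2 .$$
By (7), $100K/M\le1/2$ and $1/M\le m^{-1/2}$. Absorbing the middle term and solving the quadratic inequality proves the lemma. ∎

**The resolvent bound.** The generator of (2) satisfies
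$$\mathcal L-i\omega=T+\gamma(v\cdot\nabla_u-u\cdot\nabla_v)+\alpha(\Delta_v-v\cdot\nabla_v).$$
Let $Y(x,u,v)\in\mathcal C$ have mean zero, and put $R=(\mathcal L-i\omega)Y$. Taking the real part of $\langle Y,R\rangle$ gives
$$\alpha\|\nabla_vY\|^2\le\|Y\|\|R\|. \tag{9}$$
Let $\mathbb E_v$ denote Gaussian integration in $v$, and define
$$Y_0=\mathbb E_vY,\qquad Y_1=\mathbb E_v[vY],\qquad Y_2=\mathbb E_v[(vv^\top-I)Y].$$
Define $R_0$ and $R_1$ in the same way. We have $Y_1=\mathbb E_v\nabla_vY$ and $Y_2=\mathbb E_v[v\,\nabla_vY^\top]$. By the Gaussian Poincaré and Bessel inequalities, $\|Y-Y_0\|$, $\|Y_1\|$ and $\|Y_2\|$ are at most $\|\nabla_vY\|$, while $\|R_0\|$ and $\|R_1\|$ are at most $\|R\|$.

Integrating the definition of $R$ against $1$ and $v$ gives
$$R_0=TY_0-\gamma\,a^*\cdot Y_1,\qquad R_1=(T-\alpha)Y_1+\gamma\,aY_0-\gamma\,a^*\cdot Y_2,$$
where $a^*$ acts on each row of $Y_2$. The first identity and (6) give $\|TY_0\|_{-1}\le\gamma\|\nabla_vY\|+\|R\|$. The second lets us apply Lemma A.3 to $\varphi=Y_0$, with
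$$p=-Y_1/\gamma,\qquad q=(\alpha Y_1+R_1)/\gamma+a^*\cdot Y_2 .$$
The result is
$$\|Y\|\le Cb\,\|\nabla_vY\|+C\Big(\frac1\gamma+\frac1{\sqrt m}\Big)\|R\|,\qquad b=1+\frac{\sqrt L+K+\alpha}\gamma+\frac\gamma{\sqrt m}.$$
Both $1/\gamma$ and $1/\sqrt m$ are at most $b^2/\alpha$. So (9) and Young's inequality give $\|Y\|\le Cb^2\alpha^{-1}\|R\|$. By (7), the last two terms of $b$ sum to at least $2$, and hence $b^2\le C\alpha\tau$. We have proved that
$$\|Y\|\le C\tau\,\|(\mathcal L-i\omega)Y\|\qquad\text{for all }\omega\in\mathbb R .$$
This extends to all mean-zero $Y$ in the domain of $\mathcal L$, since $\mathcal C$ is a core.

We now use Theorem 1.3 of Wei (2021). It states that if $\mathcal L$ generates a contraction semigroup on a Hilbert space, and $\|(\mathcal L-i\omega)Y\|\ge c\|Y\|$ for all real $\omega$ and all $Y$ in its domain, then $\|e^{t\mathcal L}\|\le5e^{-ct}$. (We have rounded up its prefactor.) Applying it on the mean-zero subspace of $L^2(\mu)$ proves Theorem 1. ∎

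**Proof of Remark 1.** Convexity was used only to bound $\|\nabla^2\xi\|$ in Lemma A.2. For real $\xi$, integration by parts gives
$$\Big|\int\nabla\xi^\top\nabla^2g\,\nabla\xi\,\mathrm d\pi\Big|\le K\|\nabla\xi\|\big(\|\Lambda\xi\|+\|\nabla^2\xi\|\big).$$
Bochner's formula, the Poincaré inequality and (7) then give $\|\nabla^2\xi\|^2\le\varrho\|\Lambda\xi\|^2$, where $\varrho=C(L+K^2)/m\ge1$. The constant $5$ in the proof of Lemma A.3 becomes $5\varrho$, so we take $M=\sqrt L+200\varrho K$. The constant in that lemma grows by a factor of at most $C\varrho^2$, and the resolvent bound by at most $C\varrho^4$. ∎

### A.2 Proof of Theorem 2

Assume first that $E$ is smooth as in Appendix A.1. Let $Y\in\mathcal C$ be real, with $\mathcal LY=v\cdot\beta(x,u)$. Then $R_t=P_tY-Y$ solves $\dot R=\mathcal LR+v\cdot\beta$ with $R_0=0$, and
$$\frac12\frac{\mathrm d}{\mathrm dt}\|R\|^2=-\alpha\|\nabla_vR\|^2+\langle\beta,\nabla_vR\rangle\le\frac{\|\beta\|^2}{4\alpha}.$$
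Thus $\|P_tY-Y\|^2\le t\|\beta\|^2/(2\alpha)$. For the three functions below, which grow at most quadratically, this inequality passes to general $E$ by mollification. At $t=t_{\rm rel}$ its left side is at least $(1-e^{-1})^2\operatorname{Var}Y\ge\frac13\operatorname{Var}Y$. Hence
$$t_{\rm rel}\ge\frac{2\alpha\operatorname{Var}Y}{3\|\beta\|^2}.$$
Let $\nu$ be a unit top eigenvector of $\Sigma$, and put $\bar x=x-\pi(x)$. The following choices give the three bounds.

| $Y$ | $\beta$ | Lower bound on $\operatorname{Var}Y$ |
|---|---|---|
| $\nu\cdot(\gamma x+v)$ | $-\alpha\nu$ | $\gamma^2\lVert\Sigma\rVert$ |
| $E(x)+\frac12\lvert u\rvert^2$ | $\gamma u$ | $d/2$ |
| $E(x)+\frac12\lvert u\rvert^2-\gamma\,\bar x\cdot v-\frac12\gamma^2\lvert\bar x\rvert^2$ | $\alpha\gamma\bar x$ | $d/2$ |

In the last two rows, $|u|^2/2$ has variance $d/2$ and is independent of the other terms.

The two-dimensional example is $m$-strongly convex and satisfies A1 and A2. Its coordinates evolve independently, so its relaxation time is at least that of either coordinate. The first coordinate has variance $1/m$. The second has variance at most $1/L$, by strong convexity. Its variance is also at most $2\sqrt e/K^2$. Indeed, removing the Gaussian factor can only increase the second moment, and (1) then compares the density with the Laplace density. The inverse variance of the second coordinate is thus at least $(L+K^2)/5$. The one-dimensional bounds give
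$$t_{\rm rel}\ge\frac13\max\Big\{\frac{\gamma^2}{\alpha m},\frac\alpha{\gamma^2},\frac{L+K^2}{5\alpha\gamma^2}\Big\}\ge\frac\tau{21}.\qquad∎$$

### A.3 Proof of Theorem 3

Fix $t>0$ and $0<r<\kappa$. Put $b=\nabla f(0)$ and $\varepsilon=\lambda^{2/3}$. Write $V=(V^1,\dots,V^{n-2})$ and $Z=(X,U,V)$, and let $Z_0\sim\mu^\lambda$.

**The free chain.** Let $\bar V$ solve (3) with $U$ replaced by zero, using the same initial value and Brownian motion as $V$. The event
$$\Omega=\{\gamma_1|\bar V^1_{s,i}|<r\text{ for all }s\le t\text{ and }i\le d\}$$
depends only on $(V_0,B)$, and not on $\lambda$. Each $\bar V^1_i$ is a stationary Gaussian process with unit variance. Its derivative $\gamma_2\bar V^2_i$ is continuous and has variance $\gamma_2^2$. By Rice's formula, its expected number of upcrossings of a level $c$ in $[0,t]$ is less than $\frac12\gamma_2te^{-c^2/2}$. Adding the Gaussian tail at time zero, and summing over signs and coordinates, gives
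$$\mathbb P(\Omega)\ge1-d(1+\gamma_2t)e^{-r^2/(2\gamma_1^2)}. \tag{10}$$

**The action.** Let $G=(k|\cdot|)^\lambda+\lambda k^2/2$. Then $G(x)=k|x|$ for $|x|\ge\lambda k$, and $G(x)=x^2/(2\lambda)+\lambda k^2/2$ otherwise. For scalars $x,u$ and $|w|<k$, define
$$h(x,u,w)=\tfrac12u^2+G(x)-wx,\qquad J(x,u,w)=\frac{h^{3/2}}{k^2-w^2}.$$
We have $h>0$ and $h\ge u^2/2+(k-|w|)|x|$. For fixed $\ell\ge1$, set
$$\mathcal T_\ell=\{(x,u,v):\ \gamma_1|v^1_i|<r\text{ and }J(x_i,u_i,\gamma_1v^1_i-b_i)\le\ell\lambda\text{ for all }i\}.$$

If $G$ is replaced by $k|\cdot|$, the planar region $\{h\le c\}$ has area
$$\frac{4\sqrt2}3c^{3/2}\Big(\frac1{k-w}+\frac1{k+w}\Big).$$
The region $\{J\le\ell\lambda\}$ then has area $c_1\ell\lambda$, where $c_1=8\sqrt2k/3$ does not depend on $w$. The corresponding energy level is of order $\varepsilon$, while $|G-k|\cdot||=O(\lambda)=o(\varepsilon)$. So the true area is $(1+o(1))c_1\ell\lambda$, uniformly for $w$ in compact subsets of $(-k,k)$.

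On $\mathcal T_\ell$ we have $x=O(\varepsilon)$ and $u=O(\varepsilon^{1/2})$. The density of $(x,u)$ under $\mu^\lambda$ therefore converges uniformly there to a constant $p_0>0$. For every $v$ with $\gamma_1\max_i|v_i^1|<r$, it follows that
$$\mu^\lambda(\mathcal T_\ell\mid v)=(1+o(1))\,p_0(c_1\ell\lambda)^d, \tag{11}$$
uniformly in $v$.

**Lemma A.4 (Trapping).** *Fix $\ell>1$ and a realisation of $(V_0,B)$ in $\Omega$. For all sufficiently small $\lambda$, every choice of $(X_0,U_0)$ with $Z_0\in\mathcal T_1$ leads to $Z_t\in\mathcal T_\ell$.*

*Proof.* Constants in this proof may depend on all the fixed data, but not on $\lambda$ or $(X_0,U_0)$. Define
$$w=\gamma_1V^1-\nabla f(X),\qquad\bar w=\gamma_1\bar V^1-b.$$
Each coordinate then solves $\dot X_i=U_i$ and $\dot U_i=-G'(X_i)+w_i$. Because $n\ge4$, both forces are continuously differentiable in time, with
$$\dot w=\gamma_1(\gamma_2V^2-\gamma_1U)-\nabla^2f(X)U,\qquad\dot{\bar w}=\gamma_1\gamma_2\bar V^2 .$$
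The difference $V-\bar V$ solves a linear ordinary differential equation forced by $U$, with zero initial value. Hence, for $s\le t$,
$$\|w-\bar w\|_{C^1[0,s]}\le C\sup_{[0,s]}(|X|+|U|). \tag{12}$$

*A first bound on the energy.* Let $2\eta=\kappa-r$, so that $|\bar w_i|\le k-2\eta$ on $[0,t]$. Stop the trajectory when the right side of (12) reaches $\eta$. Before that time, $|w_i|\le k-\eta$ and $\dot w$ is bounded. The energy $h_i=h(X_i,U_i,w_i)$ starts at $O(\varepsilon)$ and satisfies
$$\dot h_i=-\dot w_iX_i=O(h_i).$$
Grönwall's lemma gives $h_i=O(\varepsilon)$, and so $X=O(\varepsilon)$ and $U=O(\varepsilon^{1/2})$. For small $\lambda$ the trajectory is therefore not stopped before time $t$, and $w\to\bar w$ in $C^1[0,t]$.

*Conservation of the action.* Fix a coordinate and write $x,u,w,h$ for its values. Differentiation gives
$$\dot J=\zeta\,h^{1/2}N,\qquad\zeta=\frac{\dot w}{2(k^2-w^2)^2},\qquad N=4hw-3(k^2-w^2)x .$$
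The factor $N=O(\varepsilon)$ is almost a time derivative. Let $\Phi=u\,(G(x)+wx+2h)$, which is $O(\varepsilon^{3/2})$. Using $u^2=2(h-G+wx)$, we find
$$\dot\Phi=N+3(k^2x-GG')+w(xG'-G)-\dot w\,xu .$$
The second and third terms vanish for $|x|\ge\lambda k$ and are $O(\lambda)$ otherwise. Since $\lambda=\varepsilon^{3/2}$, we get $\dot\Phi=N+O(\varepsilon^{3/2})$. The time derivative of $h^{1/2}$ is $O(\varepsilon^{1/2})$. Thus $Q=h^{1/2}\Phi$ satisfies
$$Q=O(\varepsilon^2),\qquad\dot Q=O(\lambda),\qquad\dot J=\zeta\dot Q+O(\varepsilon^2).$$
For any fixed $\zeta_1\in C^1[0,t]$, integration by parts gives
$$\Big|\int_0^t\zeta\dot Q\,\mathrm ds\Big|\le C\|\zeta_1\|_{C^1}\,\varepsilon^2+C\lambda\sup_{[0,t]}|\zeta-\zeta_1| .$$
By (12), $\zeta$ converges uniformly to a continuous function determined by $\bar w$. We may take $\zeta_1$ arbitrarily close to this limit. Since $\varepsilon^2=o(\lambda)$, it follows that $J_t-J_0=o(\lambda)$, uniformly in $(X_0,U_0)$.

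Replacing $w$ by $\gamma_1V^1-b$ at the two endpoints changes $J$ by a factor $1+o(1)$. Also, $V_t\to\bar V_t$ gives $\gamma_1|V^1_{t,i}|<r$ for small $\lambda$. Hence $Z_t\in\mathcal T_\ell$. ∎

Condition on $(V_0,B)$. Lemma A.4, (11) and Fatou's lemma give
$$\liminf_{\lambda\to0}\frac{\mathbb P(Z_0\in\mathcal T_1,\ Z_t\in\mathcal T_\ell)}{p_0(c_1\lambda)^d}\ge\mathbb P(\Omega).$$
On the other hand,
$$\mathbb P(Z_0\in\mathcal T_1,\ Z_t\in\mathcal T_\ell)\le\mu^\lambda(\mathcal T_1)\mu^\lambda(\mathcal T_\ell)+\|P^\lambda_t-\mu^\lambda\|\sqrt{\mu^\lambda(\mathcal T_1)\mu^\lambda(\mathcal T_\ell)} .$$
By (11), the first term on the right is $O(\lambda^{2d})$, and the square root is at most $(1+o(1))\ell^{d/2}p_0(c_1\lambda)^d$. Therefore
$$\liminf_{\lambda\to0}\|P^\lambda_t-\mu^\lambda\|\ge\ell^{-d/2}\,\mathbb P(\Omega).$$
Insert (10), and let $\ell\downarrow1$ and $r\uparrow\kappa$. This proves the first claim.

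If the time displayed in the second claim is positive, the first bound equals $1/2>e^{-1}$ at that time. The second claim follows because $\|P_t^\lambda-\mu^\lambda\|$ is non-increasing in $t$. ∎

## B Proofs for the coupled system

### B.1 Proof of Proposition 1

In the monotonicity condition, take equal optimiser states and Dirac sampler laws. The condition then says that the drift $b$ of (2) satisfies
$$\langle z-z',D_z(b(z)-b(z'))\rangle\le-\rho\,\langle z-z',D_z(z-z')\rangle$$
for a positive definite matrix $D_z$. Wherever $b$ is differentiable, every eigenvalue of its Jacobian therefore has real part at most $-\rho$.

Total variation is a norm on mean-zero images and is unchanged by adding constants. Near $x=0$, its proximal map is therefore the projection onto constant images. So $E_\theta^\lambda$ is quadratic there, and its Hessian has an eigenvalue $h\ge1/\lambda$. The corresponding block of the Jacobian has characteristic polynomial
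$$s^3+\alpha s^2+(h+\gamma^2)s+\alpha h .$$
This polynomial is positive at $s=-\alpha h/(h+\gamma^2)$, so it has a real root below that value. The three roots sum to $-\alpha$, so the other two sum to more than $-\alpha\gamma^2/(h+\gamma^2)$. One of them has real part greater than $-\alpha\gamma^2\lambda/2$. ∎

### B.2 Proof of Theorem 4

Restrict $\theta$ to a compact neighbourhood of $\theta_\star$, and let $K$ bound the Lipschitz constant of $e^\theta\mathrm{TV}$ there. The envelope theorem gives $\partial_\theta E^\lambda_\theta(x)=e^\theta\mathrm{TV}(\mathrm{prox}(x))$. By (1), this differs from $e^\theta\mathrm{TV}(x)$ by at most $\lambda K^2$, and $\mathrm d\pi^\lambda_\theta/\mathrm d\pi_\theta\to1$ uniformly. Since
$$\Gamma_\lambda'(\theta)=\pi^\lambda_\theta(e^\theta\mathrm{TV})-\operatorname{Cov}_{\pi^\lambda_\theta}(F,\partial_\theta E^\lambda_\theta),$$
we have $\Gamma_\lambda\to\Gamma_0$ in $C^1$. So there are zeros $\theta_\lambda\to\theta_\star$, and $h:=\Gamma'_\lambda(\theta_\lambda)\to\Gamma_0'(\theta_\star)>0$. For small $\lambda$, we also have $\|\bar F\|,\|\bar E\|\le b$ for a constant $b$, and $\|\bar E-\bar F\|\le\lambda K^2$.

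For mean-zero $\varphi$, let $Q(\varphi)=\int_0^\infty\|P_s^*\varphi\|^2\,\mathrm ds$. Theorem 1, applied as in Section 5, gives $Q(\varphi)\le\bar\tau\|\varphi\|^2$ with $\bar\tau$ independent of $\lambda$.

The generator of (5) is a bounded perturbation of $0\oplus\mathcal L^*$. By density, it suffices to treat $\varphi_0$ in the domain of $\mathcal L^*$. Along such solutions,
$$\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\,\frac{h\delta^2+\|\varphi\|^2}2&\le-\dot\delta^2+\dot\delta\,\langle\bar E-\bar F,\varphi\rangle\le-\tfrac34\dot\delta^2+\lambda^2K^4\|\varphi\|^2,\\
\frac{\mathrm d}{\mathrm dt}\,Q(\varphi)&\le-\|\varphi\|^2+2\bar\tau b\,|\dot\delta|\,\|\varphi\|\le-\tfrac12\|\varphi\|^2+2\bar\tau^2b^2\dot\delta^2 .
\end{aligned}$$
Put $c=1/(8\bar\tau^2b^2)$ and $\mathcal E=\frac12(h\delta^2+\|\varphi\|^2)+c\,Q(\varphi)$. If $\lambda^2K^4\le c/4$, then
$$\dot{\mathcal E}\le-\tfrac12\dot\delta^2-\tfrac c4\|\varphi\|^2 .$$
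The first equation of (5) gives $h|\delta|\le|\dot\delta|+b\|\varphi\|$. Hence $\dot{\mathcal E}\le-2c_0\mathcal E$ for some $c_0>0$ independent of $\lambda$. Since $\mathcal E$ is comparable to $\delta^2+\|\varphi\|^2$ uniformly in $\lambda$, the theorem follows. ∎
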